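\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Log-Sobolev inequalities on non-convex cones]{Log-Sobolev and Beckner inequalities with weighted Gaussian measures on non-convex cones, and sharp constants on sectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a logarithmic Sobolev inequality for Gaussian measures with homogeneous weights on cones. The convexity of the cone and the log-concavity of the weight are replaced by an isoperimetric condition on the cross-section. As a consequence, the standard Gaussian measure on a planar sector of opening $\omega\in(\pi,2\pi]$ has best log-Sobolev constant $\pi/\omega$, which is its spectral gap. We also find the best constant for a family of weights on sectors. Next, on convex cones with log-concave homogeneous weights, we add a remainder term to the log-Sobolev inequality of Lam, Lu and Russanov. If the weight is independent of one variable, we determine all admissible coefficients of the radial and angular energies. Finally, we show that the log-Sobolev constant of an unweighted circular cone in dimension $n\ge4$ can be smaller than both $1$ and the spectral gap. The main tool is a sharp inequality on the sphere with a squared logarithm, whose extremals are von Mises--Fisher densities.
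\end{abstract}
\maketitle

\section{Introduction}

Let $n\ge2$ and let $\Sigma\subset\R^n\setminus\{0\}$ be an open cone, not necessarily convex, with cross-section $S=\Sigma\cap\mathbb S^{n-1}$. Let $w:\Sigma\to(0,\infty)$ be continuous, homogeneous of degree $\alpha\ge0$ and integrable on $S$. We write $N=n+\alpha$, and $\sigma$ for the probability measure on $S$ with density proportional to $w$.

For a real number $m\ge1$, consider the probability measure $d\sigma_m=c_m\sin^{m-1}t\,dt$ on $(0,\pi)$, and define $\mathcal I_m$ by $\mathcal I_m(\sigma_m((0,t)))=c_m\sin^{m-1}t$. For integer $m$, this is the isoperimetric profile of $\mathbb S^m$. Our structural assumption is that, for some $m\ge1$ and $a>0$,
\[
\frac{\int_{S\cap\partial E}w\,d\mathcal H^{n-2}}{\int_Sw\,d\mathcal H^{n-1}}\ \ge\ a\,\mathcal I_m(\sigma(E))
\tag{$\star$}\label{star}
\]
for all open $E\subset S$ with smooth relative boundary and $0<\sigma(E)<1$. Here are some examples.

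\begin{itemize}
\item \emph{Planar sectors.} For $a\ge\frac12$ and $\alpha,\delta\ge0$, take, in polar coordinates,
\begin{equation}\label{sector}
\Sigma=\{r>0,\ 0<\theta<\pi/a\},\qquad w=r^\alpha\sin^\delta(a\theta).
\end{equation}
The sector is non-convex when $a<1$. Half-lines are isoperimetric for log-concave measures on the line \cite{Bob96}, so \eqref{star} holds with this $a$ and $m=1+\delta$.

\item \emph{Convex cones with log-concave $C^2$ weights.} We count $\R^n\setminus\{0\}$ with $w=1$ among these. Here $w^{1/\alpha}$ is concave, or $w$ is constant if $\alpha=0$. Hence $(S,\sigma)$ satisfies the curvature-dimension condition $CD(N-2,N-1)$. The weighted L\'evy--Gromov inequality \cite{CM17,Mil15}, applied to an exhaustion of $S$ by smooth convex domains, is \eqref{star} with $a=1$ and $m=N-1$. The case $N=2$ is immediate. Multiplying $w$ by a positive power of $|x|$ changes $N$, but not $m$ or $a$.

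\item \emph{Lipschitz cones.} Suppose that $S$ is a connected Lipschitz domain on which $\log w$ is bounded. The relative isoperimetric inequality gives \eqref{star} with $m=n-1$ and some $a>0$.
\end{itemize}

We are concerned with the probability measure
\[
d\mu_w=C_w\,w(x)e^{-|x|^2/2}\,dx\quad\text{on }\Sigma .
\]
The space $W^{1,q}(\Sigma,\mu_w)$ consists of the weakly differentiable functions on $\Sigma$ with $f,\nabla f\in L^q(\mu_w)$. No boundary condition is imposed. Norms, variances and entropies refer to $\mu_w$. The log-Sobolev constant $\rho_w$ and the spectral gap $\lambda_w$ are the largest numbers such that
\[
\frac{\rho_w}2\Ent(f^2)\le\int_\Sigma|\nabla f|^2d\mu_w,\qquad
\lambda_w\Var(f)\le\int_\Sigma|\nabla f|^2d\mu_w
\]
on $W^{1,2}(\Sigma,\mu_w)$. One always has $\rho_w\le\min\{1,\lambda_w\}$; see Lemma \ref{necessary}. We split the Dirichlet energy into its radial and angular parts,
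\[
E_r(f)=\int_\Sigma|\partial_rf|^2d\mu_w,\qquad E_\theta(f)=\int_\Sigma\frac{|\nabla_Sf|^2}{r^2}\,d\mu_w,\qquad r=|x|.
\]

This paper has three goals. The first is a lower bound for $\rho_w$ under \eqref{star}. The second is to show that this bound gives the exact constant on non-convex sectors. The third is to find how far the known inequality on convex cones can be improved.

\medskip

We begin with the lower bound. Gross \cite{Gro75} proved that $\rho_w=1$ for the standard Gaussian measure, and Beckner \cite{Bec89} interpolated between this inequality and the Poincar\'e inequality. Lam, Lu and Russanov \cite{LLR1} obtained weighted versions of both by the $\Gamma$-calculus of Bakry and \'Emery \cite{BE85,BGL14}. They assume $-\nabla^2\log w\ge K\,\mathbb I$ with $K>-1$, and they take $\Sigma$ convex when $w$ is homogeneous. For a homogeneous weight, $\nabla^2\log w$ has degree $-2$, so this hypothesis forces log-concavity, and the conclusion is $\rho_w=1$. The Euclidean form of this result is due to Balogh, Don and Krist\'aly \cite{BDK24}. For full monomial weights, the Poincar\'e and Beckner constants are improved in \cite{LLR2}, while $\rho_w$ remains $1$.

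Outside the log-concave class, the spectral gap can still be found by separating variables, as Do, Lam, Lu and Nguyen do for power weights \cite{DLLN}. The entropy does not separate in this way. Cattiaux, Guillin and Wu \cite{CGW} estimate log-Sobolev constants through polar decompositions. Dolbeault and Zuniga \cite{DZ} determine the power weights for which radial Gaussian-type functions are optimal. Our main result is the following.

\begin{theorem}\label{T1}
Assume \eqref{star}. Let $0<\gamma\le1$ satisfy $\gamma(m-1)\le N-2$. Then for all $f\in W^{1,2}(\Sigma,\mu_w)$,
\begin{equation}\label{main}
\frac12\Ent(f^2)\le\frac1\gamma\,E_r(f)+\frac{N-2+\gamma}{ma^2}\,E_\theta(f).
\end{equation}
\end{theorem}

The condition $\gamma(m-1)\le N-2$ is automatic if $m\le N-1$. For $\gamma=1$ and $w=|x|^\alpha$ on $\R^n\setminus\{0\}$, inequality \eqref{main} is the endpoint case of \cite[Corollary 1.2]{DZ}, which is the closest earlier result. It is the range $\gamma<1$ that gives sharp constants on non-convex cones.

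\begin{corollary}\label{C1}
In the setting of Theorem \ref{T1}, suppose also that $\gamma(\gamma+N-2)\le ma^2$. Then $\rho_w\ge\gamma$. Moreover, for $q\ge2$, $1\le p<q$ and $f\in W^{1,q}(\Sigma,\mu_w)$,
\begin{equation}\label{beckner}
\frac{\|f\|_q^2-\|f\|_p^2}{q-p}\le\frac1\gamma\,\|\nabla f\|_q^2 .
\end{equation}
\end{corollary}

The restriction $q\ge2$ cannot be removed; see Remark \ref{R1}.

\medskip

Our second goal concerns sectors. Take $w=1$ on a sector of opening $\omega>\pi$. Rescaling the angle and using the inequality on a half-plane gives $\rho_w\ge(\pi/\omega)^2$, whereas the spectral gap is $\pi/\omega$. The first eigenfunction $r^{\pi/\omega}\cos(\pi\theta/\omega)$ has a Hessian that is not square integrable, so the usual $\Gamma_2$ computation is unavailable. We know of no earlier determination of $\rho_w$ on a non-convex sector.

\begin{theorem}\label{T2}
Let $\Sigma$ and $w$ be given by \eqref{sector}, and assume that $\alpha\ge\min\{1,a\}\,\delta$. Then
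\begin{equation}\label{formula}
\rho_w=\min\{1,\gamma_*\},\qquad \gamma_*=\frac{\sqrt{\alpha^2+4a^2(1+\delta)}-\alpha}{2}.
\end{equation}
If moreover $\gamma_*\le1$, then $\rho_w=\lambda_w$, and $1/\gamma_*$ is the best constant in \eqref{beckner} for $q=2$ and each $p\in[1,2)$.

In particular, on a sector of opening $\omega\in(\pi,2\pi]$,
\[
\rho_w=\lambda_w=\frac\pi\omega
\]
for $w=1$, and more generally for $w=\big(r^{\pi/\omega}\sin(\pi\theta/\omega)\big)^\delta$ with any $\delta\ge0$.
\end{theorem}

Thus cutting the Gaussian plane along a ray from the origin lowers its log-Sobolev constant from $1$ to exactly $\frac12$. By tensorization, \eqref{formula} also holds on the wedges $\Sigma\times\R^{n-2}$.

\medskip

Our third goal takes us back to the setting of \cite{LLR1}. Following that paper, we call $w$ \emph{partial} if it does not depend on one of the coordinates, so that $\mu_w$ has a standard Gaussian factor. For such weights the constant in \cite[Theorem 1.7]{LLR1} is attained. The inequality can nevertheless be strengthened.

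\begin{theorem}\label{T3}
Let $\Sigma$ be convex, and let $w\in C^2(\Sigma)$ be log-concave and homogeneous of degree $\alpha\ge0$. Then for all $f\in W^{1,2}(\Sigma,\mu_w)$,
\begin{equation}\label{remainder}
\int_\Sigma|\nabla f|^2d\mu_w-\frac12\Ent(f^2)\ \ge\ \left(\sqrt{\frac{E_\theta(f)}{N-1}}-\sqrt{E_r(f)}\right)_+^2 .
\end{equation}
Suppose in addition that $w$ is partial. Then the factor $1$ on the right of \eqref{remainder} is optimal, and
\begin{equation}\label{AB}
\tfrac12\Ent(f^2)\le A\,E_r(f)+B\,E_\theta(f)\qquad\text{for all }f\in W^{1,2}(\Sigma,\mu_w)
\end{equation}
holds if and only if
\[
A\ge1\qquad\text{and}\qquad B\ge\frac{N-2+1/A}{N-1}.
\]
\end{theorem}

This applies to the standard Gaussian measure on $\R^n$, for which Gross's inequality is the corner $A=B=1$ of the region.

The next result marks the limits of Theorem \ref{T2}.

\begin{theorem}\label{T4}
\leavevmode
\begin{enumerate}
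\item[(i)] In \eqref{sector}, one has $\rho_w=1$ if and only if $\delta\le\alpha\le a^2(1+\delta)-1$. For $a\ge1$, formula \eqref{formula} holds if and only if $\alpha\ge\delta$.
\item[(ii)] Let $n\ge4$, $w=1$ and $\Sigma=\{x\ne0:\angle(x,e_n)>\varepsilon\}$. Then $\rho_w<\min\{1,\lambda_w\}$ for all sufficiently small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

For $a>1$, the weight in \eqref{sector} is log-concave only when $\delta\le\alpha\le a^2\delta$. So, within this family, the inequality of \cite{LLR1} holds in a strictly larger range, and (i) identifies that range. We do not determine $\rho_w$ when $\alpha<\min\{1,a\}\delta$.

\medskip

The lower bounds all come from one inequality for the model measure $\sigma_m$. For $k\ge0$, let
\[
Z_m(k)=\int_0^\pi e^{k\cos t}\,d\sigma_m,\qquad\psi_m=\log Z_m .
\]
The function $\psi_m$ increases from $0$ to $\infty$. Define $\Phi_m:\R\to\R$ by
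\begin{equation}\label{Phi}
\Phi_m(y)=\begin{cases}y^2,&y\le0,\\ k^2-2k\psi_m'(k)-2(m-1)y,&y=\psi_m(k)\ge0.\end{cases}
\end{equation}

\begin{theorem}\label{T5}
Let $m\ge1$, and let $v$ be a probability density with respect to $\sigma_m$ such that $\sqrt v\in H^1(\sigma_m)$. Then for every $y\in\R$,
\begin{equation}\label{square}
\int v(\log v+y)^2d\sigma_m+2(m-1)\int v\log v\,d\sigma_m\le4\int|(\sqrt v)'|^2d\sigma_m+\Phi_m(y).
\end{equation}
For $y=\psi_m(k)$, equality holds for the von Mises--Fisher density $v_k=e^{k\cos t}/Z_m(k)$.
\end{theorem}

To obtain Theorem \ref{T1}, we complete a square in the radial derivative. This is a nonlinear version of the substitution $f=r^\gamma g$ used for the spectral gap in \cite{DLLN}. It produces the left side of \eqref{square} on each sphere, with a parameter $y=y(r)$ at our disposal. We choose $y(r)$ by comparing the mass of the ball of radius $r$ with its mass under a translated Gaussian, in the manner of a classical field of extremals. Where no such comparison is possible, we use the transport argument of Cordero-Erausquin \cite{CE02}.

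Section 2 contains the proof of Theorem \ref{T5} and its transfer to $S$. Section 3 proves Theorem \ref{T1} and Corollary \ref{C1}. Section 4 treats the sharp constants and the counterexamples.

\section{A squared logarithmic inequality on the cross-section--Proof of Theorem \ref{T5}}

We use two classical facts. The first is the log-Sobolev inequality for $\sigma_m$, due to Weissler \cite{Wei80} for $m=1$ and to Mueller and Weissler \cite{MW82} for $m>1$. For probability densities $v$, it reads
\begin{equation}\label{MW}
2m\int v\log v\,d\sigma_m\le4\int|(\sqrt v)'|^2d\sigma_m .
\end{equation}
The second is the P\'olya--Szeg\H o inequality, which follows from \eqref{star} by the coarea formula, as in \cite{BM82}. If $f$ is smooth and bounded on $S$, and $f^*$ is the nonincreasing function on $((0,\pi),\sigma_m)$ with the same distribution, then
\begin{equation}\label{PS}
a^2\int|(f^*)'|^2d\sigma_m\le\int_S|\nabla_Sf|^2d\sigma .
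\end{equation}
It holds with $a=1$ for $\sigma_m$ itself, and there it extends by density to $H^1(\sigma_m)$.

Put $Q=k\psi_m'(k)$. Differentiation in $k$ and an integration by parts give
\begin{equation}\label{moments}
\int k\cos t\;v_k\,d\sigma_m=Q,\qquad\int k^2\sin^2t\;v_k\,d\sigma_m=mQ .
\end{equation}
The second identity can be written as
\begin{equation}\label{bessel}
Z_m''+\frac mkZ_m'=Z_m .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T5}]
It is enough to treat $y>0$. The case $y=0$ follows by continuity. The case $y<0$ follows from $y=0$ by expanding the square, since $\int v\log v\,d\sigma_m\ge0$.

Let $y=\psi_m(k)$ with $k>0$, and consider
\[
J(f)=\int\Big[4|f'|^2-f^2(\log f^2)^2-2(m-1)f^2\log f^2\Big]d\sigma_m
\]
on the set of $f\in H^1(\sigma_m)$ with $\int f^2d\sigma_m=e^y$. By \eqref{moments},
\[
J\big(e^{(k\cos t)/2}\big)=e^y\big[mQ-(k^2-mQ)-2(m-1)Q\big]=e^y(2Q-k^2).
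\]
With $f^2=e^yv$, inequality \eqref{square} therefore says that $e^{(k\cos t)/2}$ minimizes $J$.

\emph{Step 1: a regular monotone minimizer.} The space $H^1(\sigma_m)$ embeds compactly in $L^p(\sigma_m)$ for some $p>2$. The logarithmic terms are $C^1$ in $f$ and are $O(1+|f|^{2+\epsilon})$ for every $\epsilon>0$. By interpolation, $J$ is coercive on the constraint set, so it has a minimizer $f$. By rearrangement, we may take $f$ nonnegative and nonincreasing. The Euler--Lagrange equation with its natural boundary conditions is
\begin{equation}\label{ELint}
f'(t)\sin^{m-1}t=-\int_0^tH(f)\sin^{m-1}\tau\,d\tau=\int_t^\pi H(f)\sin^{m-1}\tau\,d\tau .
\end{equation}
Here $H(f)=\frac14f\big[(\log f^2)^2+2m\log f^2-C_0\big]$, $H(0)=0$, and $C_0$ is a constant.

Monotonicity and the constraint give $f\le Ct^{-m/2}$ near $0$. If $f\le Ct^{-s}$ with $0<s\le m/2$, then $|H(f)|\le Ct^{-s-1/4}$. Then \eqref{ELint} gives $|f'|\le Ct^{3/4-s}$, and so $f\le C(1+t^{1-s})$. After finitely many repetitions, $f$ is bounded. It follows from \eqref{ELint} that $f\in C^2([0,\pi])$ and $f'(0)=f'(\pi)=0$.

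Note that $H(f)>0$ for small $f>0$. If $f$ had a first zero $t_0\in(0,\pi]$, the last expression in \eqref{ELint} would make $f'$ positive just to the left of $t_0$. This is impossible, so $f>0$ on $[0,\pi]$. Thus $\phi=\log f^2$ belongs to $C^2([0,\pi])$, is smooth in $(0,\pi)$, and satisfies
\begin{equation}\label{EL}
2\big(\phi''+(m-1)\phi'\cot t\big)+(\phi')^2+\phi^2+2m\phi=C_0,\qquad\phi'\le0 .
\end{equation}

\emph{Step 2: $\phi$ is not constant.} The only admissible constant is $y$. For $f_\epsilon^2=e^y(1+\epsilon\cos t)$, the identity $\int\sin^2t\,d\sigma_m=m\int\cos^2t\,d\sigma_m$ gives
\[
J(f_\epsilon)-J(f_0)=\epsilon^2e^y\big[m-(y+m)\big]\int\cos^2t\,d\sigma_m+O(\epsilon^3).
\]
Since $y>0$, this is negative for small $\epsilon\neq0$.

\emph{Step 3: $\phi=k\cos t$.} Set
\[
X=\phi''+\phi,\qquad Y=\phi'\cot t+\phi,\qquad D=X-Y .
\]
For integer $m\ge2$, $X$ and $Y$ are the eigenvalues of the Obata tensor $\nabla^2\phi+\phi g$ on $\mathbb S^m$. All three functions are continuous on $[0,\pi]$, and $X(0)=Y(0)$. Equation \eqref{EL} reads $2X+2(m-1)Y+(\phi')^2+\phi^2=C_0$. Differentiating $Y$ and then this equation, we find
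\begin{equation}\label{system}
Y'=D\cot t,\qquad X'=|\phi'|X-(m-1)D\cot t .
\end{equation}
Hence $(D\sin^mt)'=|\phi'|X\sin^mt$, that is,
\begin{equation}\label{Dint}
D(t)\sin^mt=\int_0^t|\phi'|X\sin^m\tau\,d\tau .
\end{equation}

Suppose that $X(0)\ne0$. Since \eqref{system} and \eqref{Dint} are linear in $(X,Y)$, we may change signs and assume $X(0)>0$. We claim that $X>0$ on $[0,\pi)$. Otherwise let $t_1<\pi$ be its first zero. By \eqref{Dint}, $D\ge0$ on $[0,t_1]$. If $t_1\le\pi/2$, then $Y$ is nondecreasing on $[0,t_1]$, so $X(t_1)\ge Y(t_1)\ge Y(0)>0$. If $t_1>\pi/2$, then $X'\ge0$ on $[\pi/2,t_1]$, so $X(t_1)\ge X(\pi/2)>0$. Both cases are contradictory, which proves the claim. Now \eqref{Dint} at $t=\pi$ forces $\phi'\equiv0$, contrary to Step 2.

Therefore $X(0)=Y(0)=0$. Since $|\phi'(t)|\le Ct$, we obtain from \eqref{Dint} and the first equation in \eqref{system} that
\[
|X(t)|\le|D(t)|+|Y(t)|\le Ct^2\sup_{[0,t]}|X|\qquad(0\le t\le\pi/2).
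\]
So $X$ and $Y$ vanish near $0$. By uniqueness for the linear system \eqref{system}, they vanish on $(0,\pi)$. Thus $\phi''+\phi=0$ and $\phi'(0)=0$. Monotonicity and the constraint give $\phi=k\cos t$.
\end{proof}

We next compare the functions $\Phi_m$ for different $m$.

\begin{lemma}\label{compare}
Let $m,\ell\ge1$ and $0<\gamma\le1$, with $\gamma(m-1)\le\ell-1$. Then $\gamma\Phi_m\le\Phi_\ell$ on $\R$.
\end{lemma}

\begin{proof}
This is clear for $y\le0$. By a limiting argument we may assume $\gamma<1$. For $y=\psi_m(k)>0$, write $Q_m(y)=k\psi_m'(k)$. By \eqref{bessel},
\[
k\frac{dy}{dk}=Q_m,\qquad k\frac{dQ_m}{dk}=k^2-(m-1)Q_m-Q_m^2 .
\]
Combined with \eqref{Phi}, this gives, for derivatives in $y$,
\begin{equation}\label{ode}
\Phi_m'=2Q_m,\qquad Q_m'=\frac{\Phi_m}{Q_m}+2-Q_m+(m-1)\Big(\frac{2y}{Q_m}-1\Big).
\end{equation}
In particular $\Phi_m\ge0$. Applying \eqref{MW} to $v_k$ gives $2m(Q_m-y)\le mQ_m$, that is, $Q_m\le2y$.

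As $k\to0$ we have $\psi_m(k)\sim k^2/(2m+2)$ and $Q_m(y)\sim2y$. Hence $Q_\ell>\gamma Q_m$ for small $y$. Suppose that equality first occurs at $y_0$. At that point $Q_\ell'\le\gamma Q_m'$, and $\Phi_\ell\ge\gamma\Phi_m$ by \eqref{ode}. But then \eqref{ode} also gives
\[
Q_\ell'\ge\frac{\Phi_m}{Q_m}+2-\gamma Q_m+\gamma(m-1)\Big(\frac{2y_0}{Q_m}-1\Big)>\gamma Q_m',
\]
a contradiction. So $Q_\ell>\gamma Q_m$ on $(0,\infty)$, and the lemma follows by integration.
\end{proof}

\begin{lemma}\label{link}
Let the hypotheses of Theorem \ref{T1} hold. Let $v$ be a smooth probability density on $(S,\sigma)$ with $\log v$ bounded. Then for all $y\in\R$,
\[
\gamma\int_Sv(\log v+y)^2d\sigma+2(N-2)\int_Sv\log v\,d\sigma\le\frac{N-2+\gamma}{ma^2}\int_S\frac{|\nabla_Sv|^2}v\,d\sigma+\Phi_{N-1}(y).
\]
\end{lemma}

\begin{proof}
Apply \eqref{square} and \eqref{MW} to $v^*$. Multiply the first by $\gamma$ and the second by $(N-2-\gamma(m-1))/m\ge0$, and add. The two multipliers sum to $(N-2+\gamma)/m$. Now use \eqref{PS} for $\sqrt v$, and Lemma \ref{compare} with $\ell=N-1$.
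\end{proof}

\section{Log-Sobolev and Beckner inequalities on cones--Proofs of Theorem \ref{T1} and Corollary \ref{C1}}

In polar coordinates, $\mu_w=\mu_N\otimes\sigma$. Here $d\mu_N=p_N(r)\,dr$ is the probability measure on $(0,\infty)$ with $p_N$ proportional to $r^{N-1}e^{-r^2/2}$. If $g$ is absolutely continuous with compact support in $(0,\infty)$, then
\begin{equation}\label{ibp}
\int\frac{g'}r\,d\mu_N=\int\Big(1-\frac{N-2}{r^2}\Big)g\,d\mu_N .
\end{equation}

\subsection{The choice of the radial parameter}

\begin{lemma}\label{radial}
Let $U>0$ be continuous on $(0,\infty)$ and equal to $1$ outside a compact subset, with $\int U\,d\mu_N=1$. Then there is a Lipschitz function $y$ with compact support in $(0,\infty)$ such that, almost everywhere,
\begin{equation}\label{calib}
\log U\le y-\frac1{r^2}\Big[ry'+(N-2)y+\frac12\Phi_{N-1}(y)\Big].
\end{equation}
\end{lemma}

\begin{proof}
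Write $Z=Z_{N-1}$ and $\psi=\psi_{N-1}$. For $b\ge0$, set
\[
U_b(r)=e^{-b^2/2}Z(br),\qquad F(r,b)=\int_0^rU_b\,d\mu_N .
\]
Also set $F_0(r)=F(r,0)$ and $M(r)=\int_0^rU\,d\mu_N\in(0,1)$. We have
\begin{equation}\label{Fb}
\partial_bF(r,b)=-e^{-b^2/2}Z'(br)\,p_N(r).
\end{equation}
Indeed, both sides vanish at $r=0$. By \eqref{bessel}, both have $r$-derivative $e^{-b^2/2}\big(rZ'(br)-bZ(br)\big)p_N(r)$. Since also $U_b(r)\le e^{br-b^2/2}$, the function $F(r,\cdot)$ decreases strictly from $F_0(r)$ to $0$. We may therefore define
\[
y(r)=\begin{cases}
\psi(r\,b(r)),\quad\text{where }F(r,b(r))=M(r),&\text{if }M(r)\le F_0(r),\\
r\,(r-T(r)),\quad\text{where }F_0(T(r))=M(r),&\text{if }M(r)\ge F_0(r).
\end{cases}
\]
Both formulas give $y=0$ where $M=F_0$, and in particular near $0$ and near $\infty$.

The functions $F(r,b)$ and $\psi(rb)$ are smooth in $(r,b^2)$. By \eqref{Fb}, $\partial F/\partial(b^2)<0$, also at $b=0$. By the implicit function theorem, each formula is a $C^1$ function of $(r,M)$ up to the curve $M=F_0(r)$. Since $M\in C^1$, the function $y$ is Lipschitz. We check \eqref{calib} on three sets.

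On $\{M<F_0\}$, differentiating $F(r,b(r))=M(r)$ and using \eqref{Fb} gives $U=U_b\,(1-\psi'(rb)b')$. Hence
\[
\log U\le y-\frac{b^2}2-\psi'(rb)b' .
\]
This is \eqref{calib}, because \eqref{Phi} with $k=rb$ gives
\[
ry'+(N-2)y+\frac12\Phi_{N-1}(y)=r^2\psi'(rb)b'+\frac{r^2b^2}2 .
\]

On $\{M>F_0\}$ we have $T>r$, so $y<0$ and $\Phi_{N-1}(y)=y^2$. Differentiating $F_0(T)=M$ gives
\begin{align*}
\log U&=\frac{r^2-T^2}2+(N-1)\log\frac Tr+\log T'\\
&\le\frac{r^2-T^2}2+(N-1)\Big(\frac Tr-1\Big)+T'-1 .
\end{align*}
The last line is the right side of \eqref{calib} for $y=r(r-T)$.

At almost every point of $\{M=F_0\}$ we have $U=1$ and $y=y'=0$, so both sides of \eqref{calib} vanish.
\end{proof}

\subsection{Proofs of the inequalities}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $B=(N-2+\gamma)/(ma^2)$. In terms of $u=f^2$, we must prove
\begin{equation}\label{goal}
2\Ent(u)\le\frac1\gamma\int_\Sigma\frac{|\partial_ru|^2}u\,d\mu_w+B\int_\Sigma\frac{|\nabla_Su|^2}{r^2u}\,d\mu_w .
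\end{equation}

We first reduce to convenient functions. By truncating $|f|$ and using Fatou's lemma, we may assume that $u$ lies between two positive constants. Under such uniform bounds, all terms in \eqref{goal} are continuous in $W^{1,2}(\Sigma,\mu_w)$. By the Meyers--Serrin theorem and a smooth truncation, we may assume that $u$ is smooth in $\Sigma$.

Since $N\ge2$, there are $\chi_j\in C_c^\infty(0,\infty)$ with $0\le\chi_j\le1$, $\chi_j\to1$ pointwise and $\int|\chi_j'|^2d\mu_N\to0$. For $N=2$ one uses a logarithmic cutoff at the origin. Let
\[
u_j=c_j+\chi_j(r)(u-c_j),\qquad c_j=\frac{\int\chi_ju\,d\mu_w}{\int\chi_j\,d\mu_w}.
\]
Then $u_j$ obeys the same bounds as $u$, converges to $u$ in $W^{1,2}(\Sigma,\mu_w)$, and has integral $c_j$. By homogeneity, we may thus assume that $\int u\,d\mu_w=1$ and that $u=1$ for small and for large $r$.

Define
\[
U(r)=\int_Su\,d\sigma,\qquad v=\frac uU,\qquad\mathcal E(r)=\int_Sv\log v\,d\sigma .
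\]
Then
\begin{equation}\label{chain}
\Ent(u)=\int U(\mathcal E+\log U)\,d\mu_N .
\end{equation}
The functions $U$ and $\mathcal E$ are absolutely continuous, and $\mathcal E$ has compact support. Since $U\mathcal E=\int_Su\log u\,d\sigma-U\log U$, we have $(U\mathcal E)'=\int_S\partial_ru\,\log v\,d\sigma$.

Let $y$ be given by Lemma \ref{radial}. Expanding the square of $\partial_r\log u-\frac\gamma r(\log v+y)$, we get
\[
\frac1\gamma\frac{|\partial_ru|^2}u\ge\frac2r\,\partial_ru\,(\log v+y)-\frac\gamma{r^2}\,u(\log v+y)^2 .
\]
Moreover,
\[
\int_S\partial_ru\,(\log v+y)\,d\sigma=\big(U(\mathcal E+y)\big)'-Uy' .
\]
We integrate and apply \eqref{ibp} with $g=U(\mathcal E+y)$. This gives
\begin{align*}
\frac1\gamma\int_\Sigma\frac{|\partial_ru|^2}u\,d\mu_w\ge{}&2\int U\Big[\mathcal E+y-\frac{ry'+(N-2)y}{r^2}\Big]d\mu_N\\
&-\int\frac U{r^2}\Big[\gamma\int_Sv(\log v+y)^2d\sigma+2(N-2)\mathcal E\Big]d\mu_N .
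\end{align*}
By Lemma \ref{link}, the last bracket is at most $B\int_S|\nabla_Sv|^2v^{-1}d\sigma+\Phi_{N-1}(y)$. Since $U|\nabla_Sv|^2/v=|\nabla_Su|^2/u$, the right side of \eqref{goal} is therefore at least
\[
2\int U\Big[\mathcal E+y-\frac{ry'+(N-2)y+\frac12\Phi_{N-1}(y)}{r^2}\Big]d\mu_N .
\]
By \eqref{calib} and \eqref{chain}, this is at least $2\Ent(u)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The coefficient of $E_\theta$ in \eqref{main} is at most $1/\gamma$. Hence $\lambda_w\ge\rho_w\ge\gamma$. The passage to \eqref{beckner} follows Beckner \cite{Bec89} and Aida and Stroock \cite{AS94}.

Let $P_t$ be the semigroup of the Dirichlet form. For $1<p<2$, choose $t$ with $e^{-2\gamma t}=p-1$. Gross's theorem \cite{Gro75} gives $\|P_tf\|_2\le\|f\|_p$. By the spectral theorem,
\[
\|f\|_2^2-\|f\|_p^2\le\sup_{\lambda\ge\gamma}\frac{1-e^{-2\lambda t}}\lambda\,\|\nabla f\|_2^2=\frac{2-p}\gamma\|\nabla f\|_2^2 .
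\]
This extends to $p=1$ by continuity. For $2\le s<q$, the log-Sobolev inequality for $|f|^{s/2}$ and H\"older's inequality give
\[
\frac d{ds}\|f\|_s^2=\frac2{s^2}\|f\|_s^{2-s}\Ent(|f|^s)\le\frac1\gamma\|f\|_s^{2-s}\int_\Sigma|f|^{s-2}|\nabla f|^2d\mu_w\le\frac1\gamma\|\nabla f\|_q^2 .
\]
Integrate from $\max\{p,2\}$ to $q$, and add the previous estimate if $p<2$.
\end{proof}

\begin{remark}\label{R1}
For $q<2$, inequality \eqref{beckner} fails with every constant. Applied to $1+\epsilon g$ with $g$ bounded, it would give $\Var(g)\le C\|\nabla g\|_q^2$. Let $g=\chi(|x|-R)$, where $\chi$ rises smoothly from $0$ to $1$ on $[0,1]$. As $R\to\infty$, we have $\Var(g)=e^{-R^2/2+O(R)}$, whereas $\|\nabla g\|_q^2\le e^{-R^2/q+O(R)}$. For the same reason, \cite[Theorem 1.1]{LLR1} should be read with $q\ge2$, which its proof uses.
\end{remark}

\section{Sharp constants and counterexamples--Proofs of Theorems \ref{T2}, \ref{T3} and \ref{T4}}

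\subsection{Test functions}
We use the change of function that relates the Gaussian and Euclidean inequalities, as in \cite{LLR1}. Let $g\in C_c^\infty(\R^n\setminus\{0\})$ satisfy $\int_\Sigma g^2w\,dx=1$, and put $f=C_w^{-1/2}e^{|x|^2/4}g$. Substitution and an integration by parts in $r$ give
\begin{equation}\label{bump}
\begin{aligned}
\Ent(f^2)&=\int_\Sigma g^2\Big(\log g^2+\frac{|x|^2}2\Big)w\,dx-\log C_w,\\
E_r(f)&=\int_\Sigma\Big(|\partial_rg|^2+\frac{|x|^2}4g^2\Big)w\,dx-\frac N2,\qquad
E_\theta(f)=\int_\Sigma\frac{|\nabla_Sg|^2}{r^2}\,w\,dx .
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{deficit}
2\|\nabla f\|_2^2-\Ent(f^2)=\int_\Sigma\big(2|\nabla g|^2-g^2\log g^2\big)w\,dx-N+\log C_w .
\end{equation}

For a second family, let $\Theta$ be a function on $S$ with
\begin{equation}\label{Theta}
\int_S\Theta\,d\sigma=0,\qquad\int_S\Theta^2d\sigma=1,\qquad\int_S|\nabla_S\Theta|^2d\sigma=\Lambda<\infty .
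\end{equation}
For $s>0$, the function $f=r^s\Theta$ lies in $W^{1,2}(\Sigma,\mu_w)$. With $c=\int r^{2s-2}d\mu_N$, it satisfies
\begin{equation}\label{power}
\Var(f)=c\,(N-2+2s),\qquad E_r(f)=c\,s^2,\qquad E_\theta(f)=c\,\Lambda .
\end{equation}

\begin{lemma}\label{necessary}
For any $\Sigma$ and $w$, inequality \eqref{AB} implies that $A\ge1$ and that
\begin{equation}\label{PAB}
\Var(f)\le A\,E_r(f)+B\,E_\theta(f)\qquad\text{for all }f\in W^{1,2}(\Sigma,\mu_w).
\end{equation}
If \eqref{PAB} holds with $A>0$, then $B\Lambda\ge N-2+1/A$ for every $\Theta$ as in \eqref{Theta}.
\end{lemma}

\begin{proof}
Fix $x_0\in S$ and a nonzero $g_0\in C_c^\infty(\R^n)$. In \eqref{bump}, let $g$ be the normalized multiple of $g_0(x-Rx_0)$. As $R\to\infty$, we have $w\asymp R^\alpha$ on its support. So $\frac12\Ent(f^2)$ and $E_r(f)$ both equal $R^2/4+O(R)$, while $E_\theta(f)=O(1)$. Hence $A\ge1$.

Inequality \eqref{PAB} follows for bounded $f$ by applying \eqref{AB} to $1+\epsilon f$, and for general $f$ by truncation. For the last assertion, take $s=1/A$ in \eqref{power}.
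\end{proof}

\subsection{Sharp constants}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $N-2=\alpha$, $m-1=\delta$ and $\gamma_*(\gamma_*+\alpha)=ma^2$. Let $\gamma=\min\{1,\gamma_*\}$. We check that $\gamma\delta\le\alpha$. This is clear if $a\ge1$. If $a<1$, then $\alpha\ge a\delta$ gives $a(a+\alpha)\ge ma^2$. So $\gamma_*\le a$, and $\gamma\delta\le a\delta\le\alpha$. Corollary \ref{C1} now gives $\rho_w\ge\gamma$ and \eqref{beckner}.

Conversely, a multiple of $\cos(a\theta)$ satisfies \eqref{Theta} with $\Lambda=ma^2$. Taking $s=\gamma_*$ in \eqref{power} shows that $\lambda_w\le\gamma_*$. By Lemma \ref{necessary}, $\rho_w\le\min\{1,\lambda_w\}$. This proves \eqref{formula}, and also $\rho_w=\lambda_w$ when $\gamma_*\le1$.

By linearization, \eqref{beckner} with $q=2$ implies the Poincar\'e inequality with the same constant. So $1/\gamma_*$ cannot be lowered. Finally, $\gamma_*=a=\pi/\omega$ when $\alpha=a\delta$.
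\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Condition \eqref{star} holds with $a=1$ and $m=N-1$, so \eqref{main} is available for all $\gamma\in(0,1]$. Its right side equals
\[
\|\nabla f\|_2^2+\Big(\frac1\gamma-1\Big)E_r(f)-(1-\gamma)\frac{E_\theta(f)}{N-1}.
\]
Taking the infimum over $\gamma$ gives \eqref{remainder}. Taking $\gamma=1/A$ gives \eqref{AB} in the stated region.

Now let $w$ be independent of $x_n$. Then $x_n$ has mean zero, and $\Var(x_n)=\|\nabla x_n\|_2^2$. By \eqref{power} with $s=1$, a multiple $\Theta$ of $x_n/|x|$ satisfies \eqref{Theta} with $\Lambda=N-1$. Lemma \ref{necessary} shows that the conditions on $A$ and $B$ are necessary.

Suppose that \eqref{remainder} holds with a factor $\kappa$ on the right. By linearization and truncation, it also holds with $\Var(f)$ in place of $\frac12\Ent(f^2)$. For $f=r^s\Theta$ with $0<s<1$, \eqref{power} turns this into $(1-s)^2\ge\kappa(1-s)^2$. Hence $\kappa\le1$.
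\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) Suppose that $\alpha<\delta$. Fix a nonzero $g_0\in C_c^\infty(\{x_2>0\})$, and let $g$ be the normalized multiple of $g_0(x-Re_1)$. For large $R$, its support lies in $\Sigma$, and $w\asymp R^{\alpha-\delta}$ there. Hence
\[
\int_\Sigma|\nabla g|^2w\,dx=O(1),\qquad\int_\Sigma g^2\log g^2\,w\,dx=(\delta-\alpha)\log R+O(1).
\]
So \eqref{deficit} is negative for large $R$, and $\rho_w<1$. If also $a\ge1$, then $\gamma_*>1$, and \eqref{formula} fails.

If $\alpha\ge\delta$, then Theorem \ref{T2} applies. It remains to note that $\gamma_*\ge1$ exactly when $1+\alpha\le a^2(1+\delta)$.

(ii) We show that, for small $\varepsilon$ and constants $c,C>0$ depending only on $n$,
\begin{equation}\label{twobounds}
\rho_w\le1-c\,\varepsilon^2,\qquad\lambda_w\ge1-C\varepsilon^{n-1}.
\end{equation}
Since $n\ge4$, this is enough.

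For the half-space $\Pi=\{x_1>0\}$, the normalizing constant is $C_\Pi=2(2\pi)^{-n/2}$. The right side of \eqref{deficit} for $\Pi$ vanishes at $g=C_\Pi^{1/2}e^{-|x|^2/4}$. By a cutoff, choose $g_0\in C_c^\infty(\R^n)$, normalized on $\Pi$, for which it is less than $\frac14\log2$.

Let $x_\varepsilon=Re_1+R\cot\varepsilon\,e_n\in\partial\Sigma$, and let $g$ be the multiple of $g_0(x-x_\varepsilon)$ normalized on $\Sigma$. As $\varepsilon\to0$, the set $\Sigma-x_\varepsilon$ converges locally in measure to the exterior of a cylinder of radius $R$. As $R\to\infty$, this exterior converges to $\Pi$. Also $C_w\to C_\Pi/2$ as $\varepsilon\to0$. So for a fixed large $R$ and all small $\varepsilon$, \eqref{deficit} is at most $-\frac12\log2$. By \eqref{bump}, $\Ent(f^2)\le C\varepsilon^{-2}$. This proves the first bound in \eqref{twobounds}.

For the second bound, we estimate the spectral gap of $S$. Let $t\in(\varepsilon,\pi)$ be the angle to $e_n$, and expand in spherical harmonics on $\mathbb S^{n-2}$. The measure $\sin^{n-2}t\,dt$ on $(\varepsilon,\pi)$ satisfies $CD(n-2,n-1)$. By the Lichnerowicz bound \cite{BGL14}, functions of $t$ alone therefore have gap at least $n-1$. Every other component, with profile $h=\eta\sin t$, has energy at least
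\begin{align*}
\int_\varepsilon^\pi\Big(|h'|^2+\frac{(n-2)h^2}{\sin^2t}\Big)\sin^{n-2}t\,dt
={}&(n-1)\int_\varepsilon^\pi h^2\sin^{n-2}t\,dt\\
&+\int_\varepsilon^\pi|\eta'|^2\sin^nt\,dt-\eta(\varepsilon)^2\sin^{n-1}\varepsilon\cos\varepsilon .
\end{align*}
For $\tau\in[\pi/4,\pi/2]$, the Cauchy--Schwarz inequality gives
\[
\eta(\varepsilon)^2\le2\eta(\tau)^2+2\int_\varepsilon^{\pi/2}\frac{dt}{\sin^nt}\int_\varepsilon^\pi|\eta'|^2\sin^nt\,dt .
\]
As $\varepsilon\to0$, we have $2\sin^{n-1}\varepsilon\int_\varepsilon^{\pi/2}\sin^{-n}t\,dt\to\frac2{n-1}<1$. Averaging over $\tau$, we conclude that the gap of $S$ is at least $n-1-C\varepsilon^{n-1}$.

Write this number as $\gamma(\gamma+n-2)$, so that $\gamma<1$ and $\gamma=1-O(\varepsilon^{n-1})$. Expanding $\int(h'-\gamma h/r)^2d\mu_n\ge0$ with \eqref{ibp}, and using density, we get
\[
\int\Big(|h'|^2+\gamma(\gamma+n-2)\frac{h^2}{r^2}\Big)d\mu_n\ge\gamma\int h^2d\mu_n ,
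\]
as in \cite[Theorem 1.4]{DLLN}. This gives the Poincar\'e inequality with constant $\gamma$ for functions whose means over $S$ vanish for every $r$. Radial functions satisfy it with constant $1$, by the Gaussian Poincar\'e inequality on $\R^n$. The two classes are orthogonal both in $L^2(\mu_w)$ and for the Dirichlet form. Hence $\lambda_w\ge\gamma$, which completes the proof of \eqref{twobounds}.
\end{proof}

\end{document}
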